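# Two Self-Adaptive CQ Steps with Inertia on Linear Equations: Acceleration for Two Singular Values, Cycles for Three

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial relaxed CQ algorithm of Kitkuan and Muangchoo takes two self-adaptive gradient steps after each extrapolation. Its convergence theorem assumes a summability condition on the iterates. We determine how much inertia it tolerates without that condition when the problem is a consistent linear equation with closed range, the constraint is inactive, and the stepsize parameter is $\tau=2$. Inertial parameters in $[0,1/2]$ always give linear convergence. For every constant $\theta\in(1/2,1]$ we construct $3\times3$ systems with periodic orbits, and others with exponentially growing orbits. Three distinct singular values are necessary: with two, every constant $\theta\in[0,1)$ gives convergence, and a tuned $\theta$ gives the asymptotic factor $1-2\sqrt\kappa/(\kappa+1)$, where $\kappa$ is the condition number of $A^*A$. With three, no constant $\theta\in[0,1]$ has a worst-case factor below $1-(8+o(1))/\kappa$.

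**MSC:** 47J25; 65F10; 90C25

**Keywords:** relaxed CQ algorithm; inertial algorithm; self-adaptive stepsize; periodic orbit; lower bound

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for
$$u\in C\quad\text{with}\quad Au\in Q. \tag{1.1}$$
Byrne's CQ algorithm [2] alternates a gradient step with a projection:
$$u_{n+1}=P_C\big(u_n-\lambda_nA^*(I-P_Q)Au_n\big). \tag{1.2}$$

For sublevel sets $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [3] projected onto half-spaces containing $C$ and $Q$. If $c$ and $q$ have moduli of strong convexity $\alpha,\beta\ge0$, one can follow Wang and Yu [5] and use the outer approximations
$$\begin{aligned}\widetilde C_n&=\{u: c(w_n)+\langle\zeta_n,u-w_n\rangle+\tfrac\alpha2\|u-w_n\|^2\le0\},\\ \widetilde Q_n&=\{v: q(Aw_n)+\langle\eta_n,v-Aw_n\rangle+\tfrac\beta2\|v-Aw_n\|^2\le0\}.\end{aligned} \tag{1.3}$$
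Here $w_n=u_n+\theta_n(u_n-u_{n-1})$, $\zeta_n\in\partial c(w_n)$ and $\eta_n\in\partial q(Aw_n)$. Write $h_n(u)=\frac12\|(I-P_{\widetilde Q_n})Au\|^2$. The Polyak-type stepsize $\tau_nh_n/\|\nabla h_n\|^2$ of López et al. [4] avoids any estimate of $\|A\|$.

Kitkuan and Muangchoo [6] combined these devices and inserted a second gradient step before the projection. Their Theorem 3.5 asserts weak convergence when $\inf_n\tau_n(4-\tau_n)>0$ and
$$\sum_n\theta_n\|u_n-u_{n-1}\|^2<\infty. \tag{1.4}$$
Their experiments take $Q$ to be a point, $\tau_n=2$ and $\theta_n=0.9$. Nothing in this choice enforces (1.4).

Alvarez and Attouch [7] showed, for the proximal method, that (1.4) is automatic for nondecreasing parameters with $\sup_n\theta_n<1/3$. Maulén, Fierro and Peypouquet [8] treat $\lambda$-averages of quasi-nonexpansive maps with the identity. For constant parameters their condition is $\lambda(1-\theta+2\theta^2)<(1-\theta)^2$. On a linear equation with $\tau_n=2$, the two gradient steps form such an average with $\lambda=1/2$ (Lemma 3.1), so this condition again gives $\theta<1/3$. We know of no larger range for this case. Cortild and Peypouquet [9] test the tightness of such conditions on plane rotations, which are not gradient steps.

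Accelerated methods with Polyak steps appear in [10, 11], but they also adapt the momentum to the iterates. They do not tell us what a constant $\theta$ achieves.

We study the algorithm of [6] on a consistent equation $Au=\Psi$, where $A$ has closed range, $C=H_1$ and $\tau_n=2$. We prove the following.

- Every sequence $\theta_n\in[0,1/2]$ gives linear convergence (Theorem 3.6).
- If $A$ has two distinct nonzero singular values, every constant $\theta\in[0,1)$ gives convergence. We find the exact worst-case asymptotic rate, which is accelerated for a suitable $\theta$ (Theorem 3.7).
- With three singular values, every constant $\theta\in(1/2,1]$ admits cycles and exponential divergence (Theorem 3.8). Thus neither the bound $1/2$ nor the number two can be increased.
- On ill-conditioned $3\times3$ systems, constant inertia in $[0,1]$ improves the worst-case speed by a factor of at most $2+o(1)$ (Corollary 3.9).

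Three ideas come from earlier work. The induction along the spectrum in Theorem 3.6 is modelled on the analysis of the Barzilai–Borwein method [14, 15]. The return of two gradient steps to the same line in the plane is the principle behind the method of parallel tangents [16]. Cycles were used to disprove convergence and acceleration of the heavy-ball method, on nonquadratic functions, in [12, 13]. In our examples the objective is quadratic, and the only nonlinearity is the stepsize rule.

## 2. Preliminaries

For $\kappa\ge1$ put
$$\rho_\kappa^*=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$
For $\theta\in[0,1]$ and $\rho\in[0,1)$, let $r(\theta,\rho)$ be the largest modulus of a root of $t^2-(1+\theta)\rho t+\theta\rho$. Explicitly,
$$r(\theta,\rho)=\begin{cases}\sqrt{\theta\rho},&(1+\theta)^2\rho\le4\theta,\\[2pt] \frac12\Big((1+\theta)\rho+\sqrt{\rho\,((1+\theta)^2\rho-4\theta)}\Big),&\text{otherwise.}\end{cases} \tag{2.1}$$
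This function is nondecreasing in $\rho$, and $\sqrt{\theta\rho}\le r(\theta,\rho)<1$.

**Lemma 2.1** (Kantorovich inequality [17])**.** *If $B$ is self-adjoint and $\mu I\le B\le\kappa\mu I$ with $\mu>0$, then*
$$\langle Bx,x\rangle^2\ge(1-\rho_\kappa^*)\|Bx\|^2\|x\|^2\quad\text{for all }x.$$

**Lemma 2.2** (Poincaré–Miranda theorem [18])**.** *Let $F_1,F_2$ be continuous real functions on a closed rectangle. Suppose that $F_1$ is positive on the left side and negative on the right side, and that $F_2$ is positive on the bottom side and negative on the top side. Then $F_1$ and $F_2$ have a common zero.*

The next statement is the implicit function theorem, made uniform by compactness and local uniqueness.

**Lemma 2.3.** *Let $E(z,p,e)$ be a smooth map in finite dimensions, let $\Lambda$ be compact, and let $z_0$ be continuous on $\Lambda$. Suppose that $E$ vanishes and $D_zE$ is invertible at $(z_0(p),p,e_0)$ for every $p\in\Lambda$. Then, for $p\in\Lambda$ and $e$ in a neighborhood of $e_0$, the equation $E=0$ has a jointly continuous solution $z(p,e)$ with $z(p,e_0)=z_0(p)$.*

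## 3. Main Results

We study the following method.

---

**Algorithm 1** (Kitkuan and Muangchoo [6]). Choose $u_0,u_1\in H_1$. For $n\ge1$ compute
$$\begin{cases}w_n=u_n+\theta_n(u_n-u_{n-1}),\\ s_n=w_n-\lambda_n\nabla h_n(w_n),\\ u_{n+1}=P_{\widetilde C_n}\big(s_n-\delta_n\nabla h_n(s_n)\big),\end{cases}\qquad \lambda_n=\frac{\tau_nh_n(w_n)}{\|\nabla h_n(w_n)\|^2},\quad \delta_n=\frac{\tau_nh_n(s_n)}{\|\nabla h_n(s_n)\|^2}.$$

---

We skip a gradient step when the gradient is zero. This never happens in the counterexamples below.

Throughout this section $A\ne0$ has closed range, $\Psi$ belongs to that range, $C=H_1$ and $Q=\{\Psi\}$. In (1.3) we take $c\equiv-1$, $\alpha=0$, $q=\frac12\|\cdot-\Psi\|^2$ and $\beta=1$. Then $\widetilde C_n=C$ and $\widetilde Q_n=Q$. The solution set is denoted by $\mathcal S$.

After a translation, $\Psi=0$. The component $k_n$ of $u_n$ in $\ker A$ satisfies
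$$k_{n+1}-k_n=\theta_n(k_n-k_{n-1}), \tag{3.1}$$
so it converges linearly when $\sup_n\theta_n<1$. It has no influence on the other component, whose norm is $\operatorname{dist}(u_n,\mathcal S)$. We therefore work in $(\ker A)^\perp$.

Let $B$ be the restriction of $A^*A$ to this space. Let $\mu>0$ and $L$ be the least and greatest points of its spectrum, and put $\kappa=L/\mu$. One gradient step is the map
$$G_\tau(x)=x-\lambda Bx,\qquad \lambda=\frac\tau2\,\frac{\langle Bx,x\rangle}{\|Bx\|^2}\in\Big[\frac\tau{2L},\frac\tau{2\mu}\Big], \tag{3.2}$$
with $G_\tau(0)=0$. Put $G=G_2$ and $T=G\circ G$. For $\tau_n=2$, Algorithm 1 reads
$$u_{n+1}=T\big((1+\theta_n)u_n-\theta_nu_{n-1}\big). \tag{3.3}$$
For $x\neq0$ define
$$\rho(x)=1-\frac{\langle Bx,x\rangle^2}{\|Bx\|^2\|x\|^2}.$$
Then $\|G(x)\|^2=\rho(x)\|x\|^2$, and $0\le\rho(x)\le\rho_\kappa^*$ by Lemma 2.1. The map $T$ is continuous, and $T(tx)=tT(x)$ for all real $t$.

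**Lemma 3.1.** *For every $w$ we have $\langle w-T(w),T(w)\rangle\ge0$, so $2T-I$ is quasi-nonexpansive. If the spectrum of $B$ has at most two points, then $T(w)=\rho(w)w$ for $w\ne0$.*

*Proof.* Let $s=G(w)$ and $u=G(s)$. By (3.2), $\langle Bw,s\rangle=\langle Bs,u\rangle=0$. Since $B$ is self-adjoint,
$$\langle u,w\rangle=\langle s,w\rangle=\|s\|^2\ge\|u\|^2. \tag{3.4}$$
This proves the first claim.

If the spectrum has at most two points, then $w,s,u$ lie in a $B$-invariant subspace of dimension at most two. When $s\neq0$, both $w$ and $u$ are orthogonal to the nonzero vector $Bs$ in that subspace. They are therefore parallel, and (3.4) gives $u=\rho(w)w$. When $s=0$, both sides are zero. ∎

The next lemma says that a gradient step can overshoot on one part of the spectrum only by an amount controlled by the part below it.

**Lemma 3.2.** *Let $0<\tau\le2$, $\ell\ge\mu$ and $\varepsilon>0$. Let $P$ and $P_-$ be the spectral projections of $B$ for $[\ell,(1+\varepsilon)\ell)$ and $[\mu,\ell)$. For every $x$ there are a number $p$ and a vector $e$ such that*
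$$PG_\tau(x)=pPx+e,\qquad 0\le p\le1-\frac\tau{2\kappa},\qquad \|e\|\le\varepsilon\|Px\|+\tfrac12\|P_-x\|.$$
*Moreover, $\|P_-G_\tau(x)\|\le\kappa\|P_-x\|$.*

*Proof.* Let $x\ne0$, and let $\lambda$ be as in (3.2). If $\lambda\ell\le1$, take $p=1-\lambda\ell$ and use $\|\lambda(B-\ell I)P\|\le\varepsilon$.

If $\lambda\ell>1$, take $p=0$. The function $t(t-1)$ is at least $(t-1)^2$ for $t\ge1$, and at least $-1/4$ everywhere. Since $\tau\le2$, the spectral theorem gives
$$0\ge\langle\lambda B(\lambda B-I)x,x\rangle\ge\|(I-P_-)G_\tau(x)\|^2-\tfrac14\|P_-x\|^2.$$
Hence $\|PG_\tau(x)\|\le\frac12\|P_-x\|$.

The last assertion follows from $0\le\lambda B\le\kappa I$. ∎

**Lemma 3.3.** *Let $0\le\bar p<1$ and $\sigma=(1+\bar p)/2$. Define a norm on pairs of vectors, and a constant, by*
$$V(x,x')=\max\{\|x\|/\sigma,\ \|2x-x'\|\},\qquad \chi=\max\{\bar p/\sigma,\ \sigma+(1-\sigma)\bar p\}<1.$$
*If $0\le\theta\le1/2$, $0\le p\le\bar p$ and $w=x+\theta(x-x')$, then*
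$$\|w\|\le V(x,x')\quad\text{and}\quad V(pw,x)\le\chi V(x,x').$$

*Proof.* Assume $V(x,x')=1$ and put $z=2x-x'$. Then $\|x\|\le\sigma$, $\|z\|\le1$ and $w=(1-\theta)x+\theta z$. Thus $\|w\|\le1$ and $\|pw\|/\sigma\le\chi$. Next,
$$2pw-x=\big(2p(1-\theta)-1\big)x+2p\theta z.$$
If the first coefficient is nonnegative, this vector has norm at most $2p-1\le\bar p\le\chi$. Otherwise $\theta\le1/2$ bounds the absolute values of the two coefficients by $1-p$ and $p$. The norm is then at most $(1-p)\sigma+p\le\chi$. ∎

The remaining two lemmas prepare the counterexample. It will have
$$B=\operatorname{diag}(b,1,\varepsilon),\qquad b>1, \tag{3.5}$$
with $\varepsilon>0$ small. Write $u=(X,y)$, where $X=(x,z)\in\mathbb R^2$. The coordinate $y$ will move almost freely under inertia, apart from one large gradient step at regular intervals. The planar part $X$ determines when that step occurs.

For the planar matrix $\operatorname{diag}(b,1)$, the function $\rho$ equals
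$$\rho_b(X)=\frac{(b-1)^2x^2z^2}{(b^2x^2+z^2)(x^2+z^2)}. \tag{3.6}$$
If $xz\ne0$, its derivative in $b$ is a positive multiple of $(b-1)(bx^2+z^2)$. Hence it increases from $0$ to $z^2/\|X\|^2$ on $1<b<\infty$, with positive derivative.

The map $T$ becomes singular as $\varepsilon\to0$, but it has right inverses that remain smooth.

**Lemma 3.4.** *There are three maps $\Phi_{\rm I},\Phi_{\rm II},\Phi_{\rm III}$ of $(u,b,\varepsilon)$ that satisfy $T(\Phi(u))=u$ for small $\varepsilon>0$, and whose values at $\varepsilon=0$ are*
$$\begin{aligned}\Phi_{\rm I}(u)&=\Big(\frac{X}{\rho_b(X)},\ y\Big),\\ \Phi_{\rm II}(u)&=\Big(0,\ 0,\ y+\frac{\|X\|^2}{\rho_b(X)\,y}\Big),\\ \Phi_{\rm III}(u)&=\Big(1+\frac{\|X\|^2}{y^2}\Big)\Big(\frac{\|X\|^2}{x},\ 0,\ y\Big).\end{aligned}$$
*For small $|\varepsilon|$, the first is defined and smooth near any given compact subset of $\{xz\ne0,\ b>1\}$. The other two are defined and smooth near any given compact subset of $\{xyz\ne0,\ b>1\}$.*

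*Proof.* Suppose that $\varepsilon>0$ and that $\lambda$ solves
$$\frac{bx^2}{1-\lambda b}+\frac{z^2}{1-\lambda}+\frac{\varepsilon y^2}{1-\lambda\varepsilon}=0. \tag{3.7}$$
Then $w=(I-\lambda B)^{-1}u$ satisfies $\langle Bw,w-\lambda Bw\rangle=0$, so $G(w)=u$. We use three roots of (3.7). After the indicated substitution, each is simple at $\varepsilon=0$, and therefore continues smoothly.

(a) At $\varepsilon=0$, the left side of (3.7) increases from $-\infty$ to $+\infty$ on $(1/b,1)$, with positive derivative. Its root gives a preimage $(X',y)$, and both coordinates of $X'$ are nonzero. Repeating the operation gives $(X'',y)$. By Lemma 3.1 in the plane, $X=\rho_b(X'')X''$. Therefore, at $\varepsilon=0$,
$$X''=\frac{X}{\rho_b(X)},\qquad \|X'\|^2=\rho_b(X'')\|X''\|^2=\frac{\|X\|^2}{\rho_b(X)}.$$

(b) Put $\lambda=t/\varepsilon$ and divide (3.7) by $\varepsilon$:
$$\frac{bx^2}{\varepsilon-tb}+\frac{z^2}{\varepsilon-t}+\frac{y^2}{1-t}=0.$$
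At $\varepsilon=0$ this has the simple root $t=\|X\|^2/(\|X\|^2+y^2)\in(0,1)$. The preimage is $(\varepsilon p_1,\varepsilon p_2,y')$, where $p_1,p_2,y'$ are smooth. At $\varepsilon=0$,
$$p_1=-\frac{x}{tb},\qquad p_2=-\frac zt,\qquad y'=y+\frac{\|X\|^2}{y}.$$

(c) Write (3.7) for the point $(\varepsilon p_1,\varepsilon p_2,y')$ from (b). Put $\lambda=(1-\varepsilon k)/b$ and divide by $\varepsilon$:
$$\frac{bp_1^2}{k}+\frac{\varepsilon p_2^2}{1-\lambda}+\frac{y'^2}{1-\lambda\varepsilon}=0.$$
At $\varepsilon=0$ this has the simple root $k=-bp_1^2/y'^2$. The preimage is
$$\Big(\frac{p_1}{k},\ \frac{\varepsilon p_2}{1-\lambda},\ \frac{y'}{1-\lambda\varepsilon}\Big).$$
At $\varepsilon=0$ it equals $(ty'^2/x,0,y')$, and $ty'^2=\|X\|^2(1+\|X\|^2/y^2)$.

Define $\Phi_{\rm I}$ by applying (a) twice, $\Phi_{\rm II}$ by applying (a) and then (b), and $\Phi_{\rm III}$ by applying (b) and then (c). ∎

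Now fix $\theta\in(1/2,1]$. Because $\theta>1/2$, there is a least integer $K\ge4$ such that
$$\Gamma=\theta+\theta^2+\dots+\theta^{K-1}>1. \tag{3.8}$$
Put
$$a=\frac\theta{1+\theta}\le\frac12,\qquad \omega=\frac\theta{(1+\theta)^2}\le\frac14,\qquad \bar\rho=\frac\omega{1-a^K}\le\frac4{15},\qquad \xi_1=\frac{\Gamma-1}2.$$
Let $\gamma_3=\bar\rho a^6$, and let $\gamma_n=a^{2n}$ for the other indices $2\le n\le K-1$.

**Lemma 3.5.** *Let $0<\xi\le\xi_1$ and $1\le\nu\le2$. Put $y_0=-1-\xi$, $y_1=-\xi$ and $y_2=\theta-\xi$. The recursion*
$$y_{n+1}+\frac{\xi\nu\gamma_n}{y_{n+1}}=y_n+\theta(y_n-y_{n-1}),\qquad 2\le n\le K-1, \tag{3.9}$$
*has a unique solution with $y_3,\dots,y_K\ge1/2$. This solution is continuous in $(\xi,\nu)$, and the left side of (3.9) has derivative at least $1/2$ in $y_{n+1}$. For some $\xi_0\in(0,\xi_1)$, the functions*
$$F_1=y_K-1-\xi,\qquad F_2=1+\theta(y_K-y_{K-1})-\nu$$
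*satisfy the hypotheses of Lemma 2.2 on $\Lambda=[\xi_0,\xi_1]\times[1,2]$.*

*Proof.* First, $\xi_1\le\theta^3$. For $K=4$ this follows from $2\theta^3-(\Gamma-1)=(1-\theta)(1-\theta^2)$. For $K>4$, minimality gives $\Gamma-1\le\theta^{K-1}$.

Since $a^2=\theta\omega$, we have
$$2\xi\nu\gamma_n\le\xi\,\theta^n4^{1-n}\le\tfrac14. \tag{3.10}$$
Thus the left side of (3.9) has derivative at least $1/2$ on $[1/2,\infty)$. There is a unique root in this interval provided that the right side is at least $\frac12+\xi\theta^n4^{1-n}$.

Put $v_n=y_n-y_{n-1}$ and $d_n=\xi\nu\gamma_n/y_{n+1}$. As long as the roots exist, $v_{n+1}=\theta v_n-d_n$ and $0<d_n\le\xi\theta^n4^{1-n}$. Since $v_2=\theta$, it follows that
$$(1-\xi/3)\,\theta^n\le v_{n+1}=\theta^n\Big(1-\sum_{m=2}^n\theta^{-m}d_m\Big)<\theta^n\qquad(n\ge2). \tag{3.11}$$

For $n=2$, the right side of (3.9) is $\theta+\theta^2-\xi$, which is at least $\frac12+\frac\xi4$. Indeed, $\xi\le\theta^3$, and $\theta+\theta^2-\frac12-\frac54\theta^3$ is concave on $[1/2,1]$ and positive at both endpoints. For $n\ge3$, the induction hypothesis and (3.11) show that the right side is at least $\frac12+\frac23\theta^n$. This proves existence, uniqueness and continuity.

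By (3.11), $0<\theta v_K<1$. Hence $F_2>0$ for $\nu=1$ and $F_2<0$ for $\nu=2$. Summing the $v_n$ gives
$$\Gamma-1-\xi(2+\Gamma/3)\le F_1<\Gamma-1-2\xi.$$
So $F_1<0$ for $\xi=\xi_1$, and $F_1>0$ for all sufficiently small $\xi$, uniformly in $\nu$. ∎

**Theorem 3.6.** *Suppose that $0\le\theta_n\le1/2$ and $0<\underline\tau\le\tau_n\le2$. There are $M<\infty$ and $r<1$, depending only on $\kappa$ and $\underline\tau$, such that*
$$\operatorname{dist}(u_n,\mathcal S)\le Mr^n\max\{\operatorname{dist}(u_0,\mathcal S),\operatorname{dist}(u_1,\mathcal S)\}.$$
*In particular, $\{u_n\}$ converges in norm to a solution at a linear rate, and (1.4) holds.*

*Proof.* Use Lemma 3.3 with $\bar p=1-\underline\tau/(2\kappa)$, and choose $\varepsilon>0$ with $\chi+6\varepsilon<1$. Finitely many intervals $[\mu(1+\varepsilon)^j,\mu(1+\varepsilon)^{j+1})$, $j\ge0$, cover $[\mu,L]$. Let $P_j$ be their spectral projections, and put $P_{<j}=\sum_{i<j}P_i$.

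Two applications of Lemma 3.2 give
$$P_ju_{n+1}=p_{j,n}P_jw_n+e_{j,n},\qquad 0\le p_{j,n}\le\bar p,\qquad \|e_{j,n}\|\le3\varepsilon\|P_jw_n\|+2\kappa\|P_{<j}w_n\|.$$
Put $V_{j,n}=V(P_ju_n,P_ju_{n-1})$. Since $V(e,0)=2\|e\|$, Lemma 3.3 yields
$$V_{j,n+1}\le(\chi+6\varepsilon)V_{j,n}+4\kappa\sum_{i<j}V_{i,n}.$$
The matrix of this system is nonnegative and triangular, with spectral radius $\chi+6\varepsilon<1$. It depends only on $\kappa$ and $\underline\tau$. This proves the estimate. The remaining assertions follow from it and (3.1). ∎

**Theorem 3.7.** *Suppose that the spectrum of $B$ is $\{\mu,L\}$, that $\tau_n=2$, and that $\theta_n=\theta\in[0,1]$. Then, for all starting points,*
$$\limsup_{n\to\infty}\operatorname{dist}(u_n,\mathcal S)^{1/n}\le r(\theta,\rho_\kappa^*)<1.$$
*The first inequality is an equality for suitable starting points. For*
$$\theta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\qquad\text{we have}\qquad r(\theta,\rho_\kappa^*)=1-\frac{2\sqrt\kappa}{\kappa+1}.$$

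*Proof.* If $\kappa=1$, then $T=0$, so assume $\kappa>1$. By Lemma 3.1, $u_{n+1}=p_nw_n$ with $0\le p_n\le\rho_\kappa^*$. The orbit stays in a plane containing $0$, $u_0$ and $u_1$. In that plane,
$$\det(u_{n+1},u_n)=\theta p_n\det(u_n,u_{n-1}).$$
Fix $R>r(\theta,\rho_\kappa^*)$ and put $x_n=R^{-n}u_n$. Since $R^2>\theta\rho_\kappa^*$, the determinants $\det(x_{n+1},x_n)$ are bounded. Also,
$$R^2x_{n+1}=T\big((1+\theta)Rx_n-\theta x_{n-1}\big). \tag{3.12}$$

Suppose that $\{x_n\}$ is unbounded. Choose $n_k$ with $\|x_{n_k}\|=\max_{n\le n_k}\|x_n\|\to\infty$. Along a diagonal subsequence, $x_{n_k+j}/\|x_{n_k}\|$ converges to some $z_j$ for every $j\le0$. The limits satisfy (3.12), and
$$\|z_j\|\le1=\|z_0\|,\qquad \det(z_j,z_{j-1})=0.$$
A line through the origin that contains $z_{j-1}$ and $z_j$ contains all later terms, including $z_0$. Hence every $z_j$ lies on $\mathbb Rz_0$.

On this line $T$ is multiplication by $\rho(z_0)$. So (3.12) is a linear recurrence whose characteristic roots have modulus at most $r(\theta,\rho_\kappa^*)/R<1$. A solution of such a recurrence that is bounded as $j\to-\infty$ is zero. This contradicts $\|z_0\|=1$. Thus $\|u_n\|=O(R^n)$, which proves the upper bound.

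For equality, take unit eigenvectors $e_\mu,e_L$ and put $x=\sqrt L\,e_\mu+\sqrt\mu\,e_L$. Then $\rho(x)=\rho_\kappa^*$. On $\mathbb Rx$, the iteration is the linear recurrence that defines $r(\theta,\rho_\kappa^*)$. For the stated value of $\theta$ its characteristic polynomial has the double root $1-\sqrt{1-\rho_\kappa^*}$, which gives the last formula. ∎

**Theorem 3.8.** *Let $\tau_n=2$ and $\theta_n=\theta\in(1/2,1]$. Let $K$ be as in (3.8), and let $J=\operatorname{diag}(-1,1,-1)$. For every $g$ sufficiently close to $1$, there are an invertible diagonal $3\times3$ matrix $A$ and an orbit of Algorithm 1 for $Au=0$ such that*
$$u_n\ne0\quad\text{and}\quad u_{n+K}=gJu_n\qquad(n\ge0).$$
*The orbit is periodic for $g=1$ and grows exponentially for $g>1$. For each $\theta_0\in(1/2,1]$, the matrices for $g=1$ can be chosen with condition numbers bounded uniformly over $\theta\in[\theta_0,1]$.*

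*Proof.* Take $B$ as in (3.5) and $A=B^{1/2}$. The unknowns are $b$ and $u_n=(X_n,y_n)=(x_n,z_n,y_n)$ for $0\le n\le K$. Put $u_{K+1}=gJu_1$, and consider the equations
$$(1+\theta)u_n-\theta u_{n-1}=\Phi_n(u_{n+1}),\qquad 1\le n\le K, \tag{3.13}$$
$$u_K=gJu_0. \tag{3.14}$$
Here $\Phi_1=\Phi_{\rm I}$, $\Phi_3=\Phi_{\rm III}$, and $\Phi_n=\Phi_{\rm II}$ for all other $n$. The map $T$ commutes with $gJ$. By Lemma 3.4, any solution with $\varepsilon>0$ therefore extends to an orbit of (3.3) with the required properties.

Set aside two scalar equations: the third coordinate of (3.14), and the third coordinate of (3.13) for $n=K$. For $(\xi,\nu)\in\Lambda$, impose instead
$$y_0=-1-\xi,\qquad y_1=-\xi,\qquad \|X_1\|^2=\bar\rho\,\xi\nu. \tag{3.15}$$
This *auxiliary system* has $3K+4$ equations in $3K+4$ unknowns.

*Step 1: solution of the auxiliary system for $\varepsilon=0$ and $g=1$.* By Lemma 3.4, the planar part of (3.13) is equivalent to
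$$X_n=aX_{n-1}\quad(n=2\text{ and }4\le n\le K),\qquad aX_0=fX_1,\qquad aX_2=(\psi x_3,z_3), \tag{3.16}$$
where
$$f=1-\frac\omega{\rho_b(X_1)},\qquad \psi=1-\omega\,\frac{\|X_3\|^2}{x_3^2}\Big(1+\frac{a^2\|X_3\|^2}{y_4^2}\Big).$$
Hence $X_K=a^{K-3}X_3$ and $X_0=a^{-3}f\cdot(\psi x_3,z_3)$. The planar part of (3.14) becomes
$$(a^K+f\psi)\,x_3=0,\qquad (a^K-f)\,z_3=0. \tag{3.17}$$
Since we require $x_3z_3\neq0$, this says that $f=a^K$ and $\psi=-1$. The first equality is equivalent to $\rho_b(X_1)=\bar\rho$. With $J_0=\operatorname{diag}(-1,1)$, equations (3.16) now read
$$X_0=a^{K-1}X_1,\qquad X_2=aX_1,\qquad X_n=a^{n-1}J_0X_1\quad(3\le n\le K). \tag{3.18}$$
In particular,
$$\rho_b(X_n)=\bar\rho,\qquad \|X_n\|^2=a^{2n-2}\bar\rho\,\xi\nu\qquad(1\le n\le K). \tag{3.19}$$

By (3.19), the third coordinates of (3.13) for $n\le K-1$ are exactly $y_2=\theta-\xi$ and (3.9). We take the solution from Lemma 3.5.

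The equation $\psi=-1$ then becomes
$$\frac{x_1^2}{\|X_1\|^2}=\frac\omega2\Big(1+\frac{a^6\|X_1\|^2}{y_4^2}\Big). \tag{3.20}$$
Since $a^6\|X_1\|^2<1/4\le y_4^2$, the right side lies in $(0,1/4]$. Thus (3.15) and (3.20) determine a unique $X_1$ with $x_1,z_1>0$. It satisfies $z_1^2/\|X_1\|^2\ge3/4>\bar\rho$. By the remark after (3.6), there is a unique $b>1$ with $\rho_b(X_1)=\bar\rho$.

We have obtained a solution that is continuous on $\Lambda$. It lies in the domains given in Lemma 3.4: all planar coordinates are nonzero, $y_3,\dots,y_K\ge1/2$, and $y_{K+1}=\xi>0$.

*Step 2: the Jacobian of the auxiliary system is invertible at this solution.* Take a vector in its kernel, and denote derivatives along that vector by dots. Linearizing (3.17) gives $\dot f=\dot\psi=0$. Consequently the linearizations of (3.18) and (3.19) hold, so $\rho_b(X_n)$ and $\|X_n\|^2$ have derivative zero for $1\le n\le K$.

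We have $\dot y_0=\dot y_1=\dot y_2=0$. The left side of (3.9) has nonzero derivative in $y_{n+1}$, so induction gives $\dot y_n=0$ for all $n$. Then (3.20) gives $\dot x_1=0$, and (3.15) gives $\dot z_1=0$. By (3.18), all $\dot X_n$ vanish. Finally, $\dot f=0$ and $\partial_b\rho_b(X_1)>0$ give $\dot b=0$. The kernel is trivial.

*Step 3: the two remaining equations.* By Lemma 2.3, the auxiliary system has a continuous family of solutions for $(\xi,\nu)\in\Lambda$ and $(\varepsilon,g)$ near $(0,1)$. Let $D_1$ and $D_2$ be the left side minus the right side of the two equations set aside, in the order listed above. At $(\varepsilon,g)=(0,1)$,
$$D_1=y_K-1-\xi=F_1,\qquad D_2=y_K+\theta(y_K-y_{K-1})-(\xi+\nu)=F_1+F_2.$$
The boundary inequalities of Lemma 3.5 are strict. They therefore hold for $D_1$ and $D_2-D_1$ whenever $(\varepsilon,g)$ is close to $(0,1)$. Fix such a pair with $\varepsilon>0$. Lemma 2.2 gives a point of $\Lambda$ at which $D_1=D_2=0$. This solves (3.13) and (3.14).

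*Step 4: uniformity.* In Step 3 we may also perturb the number $\theta$ in (3.13), keeping $K$, $\Lambda$ and (3.15) fixed. So one value of $\varepsilon>0$ and a bounded set of values of $b$ serve all inertial parameters near the given $\theta$. The condition number $b/\varepsilon$ is then locally bounded in $\theta$. A finite cover of $[\theta_0,1]$ completes the proof. ∎

For $\tau_n=2$ and $\theta_n=\theta$, let $\mathcal R(\theta,\kappa)$ be the supremum of $\limsup_n\operatorname{dist}(u_n,\mathcal S)^{1/n}$. The supremum is taken over all starting points and all invertible $3\times3$ matrices $A$ for which $A^*A$ has condition number at most $\kappa$.

**Corollary 3.9.** *As $\kappa\to\infty$,*
$$\inf_{0\le\theta\le1}\mathcal R(\theta,\kappa)\ge1-\frac{8+o(1)}\kappa,\qquad\text{whereas}\qquad \mathcal R(0,\kappa)=\rho_\kappa^*=1-\frac{4+o(1)}\kappa.$$

*Proof.* Theorem 3.7 gives $\mathcal R(\theta,\kappa)\ge r(\theta,\rho_\kappa^*)$. Together with $\|T(x)\|\le\rho_\kappa^*\|x\|$, this proves the formula for $\theta=0$.

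Fix $\theta_0\in(1/2,1)$. For large $\kappa$, Theorem 3.8 gives $\mathcal R(\theta,\kappa)\ge1$ for all $\theta\in[\theta_0,1]$. On $[0,\theta_0]$, formula (2.1) gives, uniformly in $\theta$ as $\rho\to1$,
$$r(\theta,\rho)=1-\frac{1-\rho}{1-\theta}+O\big((1-\rho)^2\big).$$
Hence $\limsup_{\kappa\to\infty}\kappa\,(1-\inf_\theta\mathcal R(\theta,\kappa))\le4/(1-\theta_0)$. Now let $\theta_0\downarrow1/2$. ∎

## 4. Application

The signal recovery experiments in [6] apply Algorithm 1 to
$$C=\{u\in\mathbb R^N:\|u\|_1\le t\},\qquad Q=\{\Psi\}, \tag{4.1}$$
with $A$ a measurement matrix. Near an interior solution the constraint is inactive, so the threshold $1/2$ carries over. The argument applies to both the half-spaces and the balls in (1.3), since it uses only $\widetilde C_n\supseteq C$.

**Corollary 4.1.** *Let $N\ge3$, and let $u^*$ be an interior point of a closed convex set $C\subseteq\mathbb R^N$. Run Algorithm 1 with $\widetilde C_n\supseteq C$, $\widetilde Q_n=Q=\{Au^*\}$, $\tau_n=2$ and $\theta_n=\theta\in[0,1]$.*

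(i) *If $\theta\le1/2$, then for every nonzero matrix $A$ with $N$ columns, all orbits starting sufficiently near $u^*$ converge linearly to a solution of (1.1).*

(ii) *If $\theta>1/2$, there is a $3\times N$ matrix $A$ for which every neighborhood of $u^*$ contains a periodic orbit with no solution of (1.1) among its points.*

*Proof.* An unconstrained orbit that stays in $C$ is also an orbit of the constrained algorithm, because every projection leaves its argument fixed.

In case (i), Theorem 3.6 and (3.1) bound $\sup_n\|u_n-u^*\|$ along the unconstrained orbit by a constant times $\|u_0-u^*\|+\|u_1-u^*\|$. So the orbit stays in $C$ if it starts sufficiently near $u^*$.

In case (ii), take the matrix from Theorem 3.8 with $g=1$ and append $N-3$ zero columns. Multiply the periodic orbit by a small positive number, append zero coordinates, and translate it by $u^*$. ∎

For the parameters $\theta=0.9$ and $\tau=2$ of [6], formula (3.8) gives $K=4$. Thus the model (4.1), with exact data and $t>\|u^*\|_1$, has instances on which the algorithm repeats itself every eight iterations and never approaches a solution. On these orbits (1.4) fails, so that hypothesis cannot be removed at these parameters. Our matrices and starting points are specially chosen, and we make no claim about the random instances tested in [6].

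## 5. Conclusions

On consistent linear equations with closed range, with $\tau_n=2$ and no active constraint, $1/2$ is the largest constant inertial parameter in $[0,1]$ for which Algorithm 1 always converges. With two distinct nonzero singular values, the two gradient steps act as multiplication by a scalar, and larger inertia gives square-root acceleration. A third singular value is enough to produce cycles, and it limits the worst-case gain from constant inertia to a factor of $2+o(1)$. We have not determined the exact threshold for $\tau\ne2$, or for the method with a single gradient step.
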